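# Sharp Worst-Case Bounds for the Truncated Newton Method on Strongly Convex Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grippo, Lampariello, and Lucidi concluded from their experiments that a truncated Newton method should solve the Newton equation accurately, even far from the solution. We prove a sharp worst-case form of this conclusion. The method uses conjugate gradients started at zero, the relative residual test, and a monotone or nonmonotone Armijo search, in exact arithmetic. The objective is self-concordant, with Hessian eigenvalues in $[1,\kappa]$. The bound on the initial gap and a sufficiently small target accuracy are fixed.

If the forcing terms stay in a compact subinterval of $(0,1)$, however they are chosen, the worst case requires $\Theta(\kappa^{1/2})$ Newton iterations and $\Theta(\kappa^{3/4})$ Hessian-vector products. For the forcing sequence $\theta/k$, the orders are $\kappa^{1/4}$ and $\kappa^{5/8}$. Forcing terms of order $\kappa^{-1/2}$ are known to give $O(1)$ and $O(\kappa^{1/2}\log\kappa)$. Thus, the customary truncation rules increase the worst-case conjugate gradient work by a power of $\kappa$.

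**Key Words.** Unconstrained minimization, truncated Newton methods, forcing terms, nonmonotone line search, self-concordance, worst-case complexity.

## 1. Introduction

We consider the minimization of a smooth function $f:R^n\to R$, with gradient $g$, Hessian matrix $H$, and minimum value $f^*$. At the point $x_k$, a truncated Newton method (Refs. 1 and 2) applies the conjugate gradient (CG) method to the Newton equation and accepts the first iterate $d_k$ such that

$$\|g_k+H_kd_k\|\le\eta_k\|g_k\|. \tag{1}$$

The basic design question is how to choose the forcing term $\eta_k$. Its effect near a solution is well understood (Ref. 3). Away from a solution, the usual advice is to keep $\eta_k$ large, in order to save CG steps (Refs. 2 and 4).

Grippo, Lampariello, and Lucidi reached a different conclusion (Ref. 1, Section 4). In their experiments, an accurate direction was useful from the first iterations, especially in steep valleys. Nash and Sofer (Ref. 5) also observed that the residual norm can be a poor measure of the quality of a direction. To our knowledge, the global cost of the test (1) with the forcing terms used in practice has not been determined.

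Self-concordant functions are a natural class for this question. On this class, the damped Newton method reaches accuracy $\varepsilon$ in a number of iterations bounded in terms of $\varepsilon$ and the initial gap $\Delta$ alone (Ref. 6). Any further dependence on the condition number $\kappa$ is therefore caused by the truncation.

The closest earlier result is due to Zhang and Xiao (Ref. 7). For strongly convex self-concordant functions with bounded Hessian, they showed that a forcing term of order $\kappa^{-1/2}$ gives $O(\Delta+\log(1/\varepsilon))$ iterations. Other global analyses measure the residual in the norm of the inverse Hessian (Ref. 8), or again tie the tolerance to a condition number (Ref. 9). For a forcing term independent of $\kappa$, the usual comparison with the steepest descent step gives only a bound of order $\kappa$ on the number of Newton iterations.

We determine the exact dependence on $\kappa$ for this class. The results are collected in Table 1, where $n_l$ is the number of line searches and $n_{cg}$ is the total number of CG steps.

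**Table 1.** Worst-case cost on self-concordant functions with $I\preceq H(x)\preceq\kappa I$. The numbers $\Delta\ge1$, $\varepsilon\le1/10$, and $0<\eta\le\theta<1$ are fixed.

| Forcing terms | $n_l$ | $n_{cg}$ |
|---|---|---|
| Any rule with $\eta\le\eta_k\le\theta$ | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{3/4})$ |
| $\eta_k=\min[\theta/k,\lVert g_k\rVert]$, as in Ref. 1 | $\Theta(\kappa^{1/4})$ | $\Theta(\kappa^{5/8})$ |
| Halving rule of Corollary 2.1 | $O(\log\kappa)$ | $O(\kappa^{1/2}\log^2\kappa)$ |
| $\eta_k$ of order $\kappa^{-1/2}$ (Ref. 7) | $O(1)$ | $O(\kappa^{1/2}\log\kappa)$ |

For a constant forcing term $\eta$, bounded away from one, we also find the dependence on $\eta$. With $\Delta$ and $\varepsilon$ as in the table, the worst-case value of $n_l$ has order $1+\eta\sqrt\kappa$. Hence, the condition $\eta=O(\kappa^{-1/2})$ is necessary, as well as sufficient, for an iteration count independent of $\kappa$.

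The upper bounds are proved in Section 2, by means of a potential that combines the function value and the gradient norm.

The lower bounds are proved in Section 3. We start from a cycle of period two of the restarted CG method, a phenomenon studied by Forsythe (Ref. 10; see also Ref. 11). On a quadratic function, the test (1) excludes a slow cycle, because it reduces the gradient by the factor $\eta_k$. We show that a very small nonlinearity can restore the gradient norm after each step. The restored component is placed in an invariant subspace annihilated by the CG polynomial, so that it loosens the stopping test without disturbing the cycle. As in the examples of Cartis, Gould, and Toint (Ref. 12), the function is then obtained by interpolation along a prescribed sequence.

## 2. Algorithm and Upper Bounds

We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_x=(h^TH(x)h)^{1/2}$. For $\kappa,\Delta\ge1$, let $\mathcal F(\kappa,\Delta)$ be the set of pairs $(f,x_0)$, in any dimension, such that $f\in C^3(R^n)$, $f(x_0)-f^*\le\Delta$, and

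$$I\preceq H(x)\preceq\kappa I,\qquad |D^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad\text{for all }x,h.$$

The lower bound $I$ is a normalization, obtained by multiplying $x$ by a scalar.

**Truncated Newton Algorithm**

*Data.* $x_0$, $\sigma\in(0,1)$, $\gamma\in(0,1/3]$, integer $M\ge0$.

*Step 1.* Set $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise, choose $\eta_k\in(0,1)$. Let $p_0=0,p_1,\ldots$ be the CG iterates for $H_kp=-g_k$, with residuals $r_i=g_k+H_kp_i$. Let $i_k$ be the first index with $\|r_i\|\le\eta_k\|g_k\|$, and set $d_k=p_{i_k}$.

*Step 3.* Choose an integer $M_k$ with $0\le M_k\le\min[k,M]$. Let $\alpha_k$ be the first of the numbers $1,\sigma,\sigma^2,\ldots$ such that

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le M_k}f_{k-j}+\gamma\alpha_kg_k^Td_k.$$

Set $x_{k+1}=x_k+\alpha_kd_k$, $k=k+1$, and go to Step 2.

Step 3 is the nonmonotone search of Ref. 13, and it is Armijo's rule when $M=0$. We omit the curvature and angle safeguards of Ref. 1. They are inactive on $\mathcal F(\kappa,\Delta)$ if their thresholds are below $1$ and $1/\kappa$, respectively.

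Given $\varepsilon\in(0,1)$, let $n_l$ be the first $k$ with $f_k-f^*\le\varepsilon$, and set

$$n_{cg}=\sum_{k<n_l}i_k,\qquad \nu_k=\|d_k\|_{x_k}.$$

Iteration $k$ is called *short* if $\nu_k\le1/4$, and *long* otherwise.

**Theorem 2.1.** Let $(f,x_0)\in\mathcal F(\kappa,\Delta)$. Suppose that

$$\eta_k\le\theta/\max[1,k]^\lambda,\qquad 0<\theta\le\bar\theta<1,\quad\lambda\ge0,$$

and put $Z=(\theta\sqrt{\kappa\Delta})^{1/(1+\lambda)}$. Then, the iterations $k<n_l$ can be divided into *exceptional* and *slow* ones, so that the following assertions hold with a constant $C$ depending only on $\bar\theta,\lambda,\gamma,\sigma,M$.

(a) There are at most $C(\Delta+\log(1/\varepsilon))$ exceptional iterations. Each of them has $i_k\le\lceil\frac12\sqrt\kappa\log(2\sqrt\kappa/\eta_k)\rceil$.

(b) There are at most $CZ$ slow iterations. Together, they contain at most $C\sqrt{\kappa Z}$ CG steps.

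(c) Every slow iteration is short and has $\eta_k\ge1/(C\sqrt\kappa)$.

We need three lemmas. The first collects consequences of classical CG identities (Refs. 14 and 15). For a positive definite matrix $H$ and a vector $g$, define

$$\omega_j=\min\{\|q(H)g\|:\ \deg q\le j,\ q(0)=1\}.$$

**Lemma 2.1.** Let $0\prec H\preceq\kappa I$, and suppose that the CG residuals $r_0,\ldots,r_{i-1}$ are nonzero. Then,

$$\omega_j^{-2}=\sum_{l=0}^j\|r_l\|^{-2},\qquad j<i. \tag{2}$$

Moreover, with $\nu^2=p_i^THp_i$, we have

$$-g^Tp_i=\nu^2,\qquad i^2\omega_{i-1}^2\le\kappa\nu^2, \tag{3}$$

and there is a vector $p$ with $p^THp\le\nu^2$ and $\|g+Hp\|=\omega_{i-1}$.

**Proof.** The vectors $q(H)g$ in the definition of $\omega_j$ are the affine combinations of the orthogonal vectors $r_0,\ldots,r_j$. The shortest has weights proportional to $\|r_l\|^{-2}$, which gives (2).

For $j=i-1$, let $p$ be the same convex combination of $p_0,\ldots,p_{i-1}$. The CG directions $s_l$ are conjugate, so $p_l^THp_l$ increases with $l$. Hence, $p^THp\le\nu^2$.

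The first relation in (3) follows from $r_i^Tp_i=0$. Conjugacy also gives $s_l^THs_l\le r_l^THr_l\le\kappa\|r_l\|^2$. Therefore,

$$\nu^2=\sum_{l<i}\frac{\|r_l\|^4}{s_l^THs_l}\ge\frac1\kappa\sum_{l<i}\|r_l\|^2\ge\frac{i^2\omega_{i-1}^2}{\kappa},$$

by (2) and the Cauchy–Schwarz inequality. □

We use the following standard properties of self-concordant functions (Ref. 6, Section 5.1). Here $t=\|h\|_x$, and (5) and (6) require $t<1$:

$$f(x+h)\ge f(x)+g(x)^Th+t-\log(1+t), \tag{4}$$

$$f(x+h)\le f(x)+g(x)^Th-t-\log(1-t), \tag{5}$$

$$\|H(x)^{-1/2}[g(x+h)-g(x)-H(x)h]\|\le t^2/(1-t). \tag{6}$$

**Lemma 2.2.** Let $(f,x_0)\in\mathcal F(\kappa,\Delta)$. If $\|p\|_x\le1/4$, then

$$f(x)-f^*\le2\|p\|_x^2+\|g(x)+H(x)p\|^2.$$

**Proof.** Put $r=g(x)+H(x)p$ and $s=2\|p\|_x\le1/2$. For any $h$, we have $g(x)^Th\ge-\|r\|\|h\|-st/2$. Averaging (4) with the strong convexity inequality gives

$$f(x+h)-f(x)\ge\tfrac12[t-\log(1+t)-st]+[\tfrac14\|h\|^2-\|r\|\|h\|].$$

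The first bracket is at least $s+\log(1-s)\ge-s^2$. The second is at least $-\|r\|^2$. □

We now introduce the potential. Set

$$b_k=\frac{\|g_k\|}{\sqrt\kappa},\qquad\bar b=\frac1{4(1-\bar\theta)},\qquad c_0=\frac{\gamma\sigma(1-\bar\theta)}8,$$

$$\Phi_k=f_k-f^*+c_0\min[b_k,\bar b],\qquad\Psi_k=\max_{0\le j\le\min[k,M]}\Phi_{k-j}.$$

Note that $c_0\le1/24$, $c_0\bar b=\gamma\sigma/32$, and $\Phi_0\le2\Delta$.

**Lemma 2.3.** Under the assumptions of Theorem 2.1, a long iteration satisfies

$$\Phi_{k+1}\le\Psi_k-\gamma\sigma/32. \tag{7}$$

A short iteration satisfies $b_k\le\bar b$ and

$$\Phi_k-\Phi_{k+1}\ge D_k:=\nu_k^2/4+c_0(1-\bar\theta)b_k. \tag{8}$$

**Proof.** If $\alpha\le1$ and $\alpha\nu_k\le1/4$, then (3) and (5) give

$$f(x_k+\alpha d_k)\le f_k-\alpha\nu_k^2+\tfrac23\alpha^2\nu_k^2\le f_k-\alpha\nu_k^2/3,$$

so that $\alpha$ passes the test at Step 3.

In a long iteration, either $\alpha_k=1$ or $\alpha_k\nu_k>\sigma/4$. In both cases, $\alpha_k\nu_k^2\ge\sigma/16$. Hence, $f_{k+1}-f^*\le\Psi_k-\gamma\sigma/16$, and (7) follows.

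In a short iteration, $\alpha_k=1$ and $f_{k+1}\le f_k-\nu_k^2/3$. By (1),

$$(1-\bar\theta)\|g_k\|\le\|H_kd_k\|\le\sqrt\kappa\,\nu_k,$$

and so $b_k\le\bar b$. By (1) and (6),

$$b_{k+1}\le\bar\theta b_k+\tfrac43\nu_k^2.$$

Since $1/3-4c_0/3\ge1/4$, we obtain (8). □

**Proof of Theorem 2.1.** Let $N$ be any integer such that $f_k-f^*>\varepsilon$ for all $k<N$. We prove the bounds for these $N$ iterations, which also shows that $n_l$ is finite. By Lemma 2.3, the sequence $\{\Psi_k\}$ is nonincreasing.

If iteration $k$ is long, then (7), (8), and induction give $\Phi_j\le\Psi_k-\gamma\sigma/32$ for all $j>k$. The same bound holds for $\Psi_j$ when $j\ge k+M+1$. Considering every $(M+1)$th long iteration, we see that there are at most $64(M+1)\Delta/(\gamma\sigma)$ long iterations.

Call $k$ *regular* if $k+M<N$ and the iterations $k,\ldots,k+M$ are all short. At most $C\Delta$ indices are not regular. If $k$ is regular, then $\Psi_{k+M+1}=\Phi_{k+1}$, and

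$$\Phi_j\le\Phi_{k+1},\qquad j>k. \tag{9}$$

Thus, the intervals $(\Phi_{k+1},\Phi_k]$ belonging to regular indices are disjoint.

Call $k$ *slow* if it is regular and

$$D_k<(1-\bar\theta)\Phi_k/32. \tag{10}$$

All other indices are exceptional. Since $\varepsilon<\Phi_k\le2\Delta$, it follows from (8) and (9) that at most $1+32\log(2\Delta/\varepsilon)/(1-\bar\theta)$ regular indices violate (10). Together with the usual CG estimate $\|r_i\|\le2\sqrt\kappa\,e^{-2i/\sqrt\kappa}\|g_k\|$, this proves (a).

Let $k$ be slow. Then, $2\nu_k^2<\Phi_k/4$ and $c_0b_k<\Phi_k/32$, so that $f_k-f^*\ge3\Phi_k/4$. Lemma 2.2 yields

$$\|g_k+H_kp\|^2\ge\Phi_k/2,\qquad\text{whenever }\|p\|_{x_k}\le\nu_k.$$

We apply this inequality first to $d_k$ and then to the vector $p$ of Lemma 2.1. Using (1) and (3), we obtain

$$\eta_k^2\kappa b_k^2\ge\Phi_k/2,\qquad i_k^2\le2\kappa\nu_k^2/\Phi_k\le8\kappa D_k/\Phi_k. \tag{11}$$

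Since $b_k^2\le\bar b\,\Phi_k/(32c_0)$, the first inequality proves (c).

For $t=2\Delta,\Delta,\Delta/2,\ldots$, let $\mathcal K_t$ be the set of slow indices with $t/2<\Phi_k\le t$, and let $n_t$ be its cardinality. Disjointness of the intervals gives $\sum_{k\in\mathcal K_t}D_k\le t$. Hence, by (8) and (11),

$$\sum_{k\in\mathcal K_t}\frac1{\eta_k}\le\frac{2\sqrt{\kappa t}}{c_0(1-\bar\theta)},\qquad\sum_{k\in\mathcal K_t}i_k^2\le16\kappa.$$

The indices are distinct, so the first sum is at least $n_t^{1+\lambda}/[2^\lambda(1+\lambda)\theta]$. Consequently,

$$n_t\le C(\theta\sqrt{\kappa t})^{1/(1+\lambda)},\qquad\sum_{k\in\mathcal K_t}i_k\le4\sqrt{\kappa n_t}.$$

Summation over $t$ gives two geometric series and proves (b). □

Assertion (c) suggests a rule that requires no knowledge of $\kappa$. Its test is available at no cost, since $\nu_k^2=-g_k^Td_k$.

**Corollary 2.1.** Let $\eta_0=\theta\in(0,1)$. Halve the forcing term after each short iteration, and leave it unchanged after each long one. Then, on $\mathcal F(\kappa,\Delta)$,

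$$n_l\le C\Lambda,\qquad n_{cg}\le C\sqrt\kappa\,\Lambda^2,\qquad\Lambda=\Delta+\log(\kappa/\varepsilon),$$

where $C$ depends only on $\theta,\gamma,\sigma,M$.

**Proof.** Apply Theorem 2.1 with $\lambda=0$. Each slow iteration halves the forcing term, so by (c) there are at most $C(1+\log\kappa)$ of them. With (a), this bounds $n_l$. The estimate of $i_k$ in (a) holds for every iteration, and $\eta_k\ge\theta2^{-n_l}$. This bounds $n_{cg}$. □

## 3. Worst-Case Problems

We now show that the orders in Theorem 2.1(b) are attained for $\lambda=0$ and for $\lambda\ge1$. In the next theorem, $1/w_k$ is a reference forcing sequence. The algorithm may exceed it by any factor up to $W$, in an adaptive or random way.

**Theorem 3.1.** For every $W\ge1$, there are constants $c_1\in(0,1)$ and $c_2\in(0,c_1^2/2]$ with the following property. Let $\kappa,\Delta,\Gamma\ge1$, the integers $N,m$, and the numbers $w_0,\ldots,w_N$ satisfy

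$$1\le w_0\le\cdots\le w_N\le\Gamma,\qquad w_{k+1}-w_k\le\Gamma/N, \tag{12}$$

$$\Delta\le N\le c_2\sqrt{\kappa\Delta}/\Gamma, \tag{13}$$

$$\Gamma^{2/3}/c_1\le m\le c_1\sqrt{\kappa/N}. \tag{14}$$

Then, there exist $(f,x_0)\in\mathcal F(\kappa,\Delta)$, with $n=2m+1$, and points $x_1,\ldots,x_N$ such that:

(a) $f(x_k)-f^*>\Delta/10$ and $\|g(x_k)\|\ge1$, for $0\le k\le N$;

(b) if the algorithm is at $x_k$, with $k<N$, and chooses $\eta_k\in[1/w_k,W/w_k]\cap(0,1)$, then it performs exactly $m$ CG steps, accepts the unit stepsize, and moves to $x_{k+1}$;

(c) there is a tridiagonal matrix $\bar H$ such that $H(x_k)=\bar H$ for $0\le k\le N$, and $0.99\bar H\preceq H(x)\preceq1.01\bar H$ for all $x$.

Condition (13) implies

$$\sqrt{\kappa/N}\ge\Gamma/c_2. \tag{15}$$

Hence, both $m=\lceil\Gamma^{2/3}/c_1\rceil$ and $m=\lfloor c_1\sqrt{\kappa/N}\rfloor$ satisfy (14).

We first construct the quadratic part of $f$, in a scaling that will be normalized at the end. Set

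$$a=\frac1{10(6W)^4},\qquad c_1=\frac a{11},\qquad\mu=\frac{15}\kappa,\qquad\chi=\frac a{8N},\qquad\zeta=\sqrt{\frac{\mu m}\chi}.$$

The constant $c_2$ will be chosen later. By (14) and (15),

$$\mu\le1,\qquad m\ge2/a,\qquad m\zeta^2\le a,\qquad a^3m^3\ge32\Gamma^2. \tag{16}$$

Let $e_0,\ldots,e_m$ be the coordinate vectors of $R^{m+1}$. Define the symmetric tridiagonal matrix $J$ by

$$u^TJu=a(\zeta u_0-u_1)^2+\sum_{j=1}^{m-2}(u_j-u_{j+1})^2+a(u_{m-1}-\zeta u_m)^2.$$

Then $0\preceq J\preceq4I$, and $J$ commutes with the reversal of the coordinates. Its null vector is

$$v=(1,\zeta,\ldots,\zeta,1)^T,\qquad\|v\|^2\le3.$$

Let $J'$ be obtained by deleting the last row and column of $J$, and let $h$ be the last coordinate vector of $R^m$. Put

$$T=J+\mu I,\qquad T'=J'+\mu I,\qquad\bar H=\operatorname{diag}(T,T'),\qquad\rho=\det J'/\det T'.$$

The $j$th diagonal element of $(J')^{-1}$ is the maximum of $u_j^2/u^TJ'u$. By the Cauchy–Schwarz inequality, it equals $(m-2+2/a)/\zeta^2$ for $j=0$, and $m-1-j+1/a$ for $1\le j\le m-1$. In view of (16),

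$$\chi\le\mu\operatorname{tr}(J')^{-1}\le4\chi,\qquad E:=h^T(T')^{-1}h\le1/a. \tag{17}$$

By eigenvalue interlacing, every principal submatrix $X$ of $J'$ satisfies

$$1\le\det(X+\mu I)/\det X\le e^{4\chi}. \tag{18}$$

Also, $1/\rho\ge1+\mu\operatorname{tr}(J')^{-1}\ge1+\chi$. It follows that

$$\rho^N\ge1/2,\qquad1-\rho\ge a/(16N). \tag{19}$$

The main step is the following lemma. It shows that a gradient component along $h$ has no effect on the $m$th CG residual, and that no earlier residual passes the stopping test.

**Lemma 3.1.** Apply the CG method to $\bar Hp=-g$, where

$$g=(se_0,Gh),\qquad s>0,\qquad|G|\le4\Gamma s.$$

Then, $r_m=(\rho se_m,0)$. Moreover, if

$$s\le\tau\le6Ws,\qquad\tau<\|g\|,$$

then $m$ is the first index $j$ with $\|r_j\|\le\tau$. The same statements hold with $e_0$ and $e_m$ interchanged.

**Proof.** The last assertion follows from the symmetry of $J$, so we treat the first case.

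For $0\le l\le m$, let $\varphi_l$ be the polynomial of degree $l$ with $\varphi_l(J)e_0=e_l$. It is proportional to the characteristic polynomial of the leading block of order $l$. The three-term recurrence and $Jv=0$ give $\varphi_l(0)=v_l$. In particular, $\varphi_m(-\mu)=1/\rho$ and $\varphi_m(J')=0$.

The polynomial $q(t)=\rho\varphi_m(t-\mu)$ therefore satisfies

$$q(0)=1,\qquad q(\bar H)g=(\rho se_m,0).$$

This vector is nonzero and orthogonal to $g,\bar Hg,\ldots,\bar H^{m-1}g$. By the Galerkin characterization of the CG iterates, it is $r_m$, and no earlier residual vanishes.

To estimate the earlier residuals, we bound $\omega_j$ from both sides and use (2). For $0\le l\le m-2$, let $\psi_l$ be the polynomial of degree $l$ such that $\psi_l(J')h$ is the coordinate vector of index $m-1-l$. The recurrence gives

$$\psi_l(t)=U_l(1-t/2)-(1-a)U_{l-1}(1-t/2),\qquad\psi_l(0)=1+al,$$

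where $U_l$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. Define

$$K_j=\sum_{l=0}^j(1+al)^2,\qquad F_j=\frac1{s^2+G^2/K_j},\qquad0\le j\le m-2,$$

and put $F_{m-1}=1/s^2$.

Minimizing separately on the two blocks, we obtain, for $j\le m-2$,

$$\omega_j^2\ge\frac{s^2}{\sum_{l\le j}\varphi_l(-\mu)^2}+\frac{G^2}{\sum_{l\le j}\psi_l(-\mu)^2}.$$

For $j=m-1$, the inequality holds with the second term omitted. Each polynomial here is proportional to the characteristic polynomial of a principal submatrix of $J'$. By (18), replacing the argument $0$ by $-\mu$ increases its square by a factor of at most $e^{8\chi}\le e^a$. Furthermore, $\sum_{l<m}v_l^2\le1+a$, and $(1+a)e^a\le1+3a$. Hence,

$$\omega_j^{-2}\le(1+3a)F_j\le F_j+3a/s^2,\qquad j\le m-1. \tag{20}$$

For the opposite bound, let $j\le m-2$ and consider

$$Q(t)=\frac1{K_j}\sum_{l=0}^j(1+al)\psi_l(t).$$

Then $Q(0)=1$ and $\|Q(J')h\|^2=1/K_j$. Collecting terms gives

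$$K_jQ(t)=a^2\sum_{l<j}(l+1)U_l(1-t/2)+(1+aj)U_j(1-t/2).$$

All coefficients are nonnegative. Thus, $|Q|\le1$ on $[0,4]$ and $Q(-\mu)\ge1$. The trial polynomial $Q(t-\mu)/Q(-\mu)$ shows that

$$\omega_j^{-2}\ge F_j,\qquad j\le m-2. \tag{21}$$

For $1\le j\le m-2$, we have $K_j\ge2$ and $(1+aj)^2\le1+2aK_j$. Therefore,

$$F_j-F_{j-1}=\frac{G^2(1+aj)^2}{(s^2K_j+G^2)(s^2K_{j-1}+G^2)}\le\frac1{2s^2+G^2}+\frac{2a}{s^2}.$$

For the last index, $K_{m-2}\ge a^2m^3/3$ and (16) give

$$F_{m-1}-F_{m-2}\le\frac{G^2}{s^4K_{m-2}}\le\frac{2a}{s^2}.$$

Combining these estimates with (2), (20), and (21), we find

$$\|r_j\|^{-2}\le\frac1{\|g\|^2+s^2}+\frac{5a}{s^2},\qquad1\le j<m.$$

On the other hand,

$$\frac1{\tau^2}-\frac1{\|g\|^2+s^2}>\frac{s^2}{\tau^2(\tau^2+s^2)}\ge\frac1{2(6W)^4s^2}=\frac{5a}{s^2}.$$

Hence, $\|r_j\|>\tau$ for $1\le j<m$. Finally, $\|r_0\|=\|g\|>\tau$ and $\|r_m\|=\rho s<\tau$. □

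We also use Whitney's extension theorem, in the following form (Ref. 16, Chapter VI, Theorem 4).

**Lemma 3.2.** Let $\xi^0,\ldots,\xi^N$ be distinct points of $R^3$, and let $\ell_0,\ldots,\ell_N$ be polynomials of degree at most two. Suppose that, for all $k,l$ and all multi-indices with $|\alpha|\le2$,

$$|\partial^\alpha\ell_k(\xi^k)|\le B,\qquad|\partial^\alpha(\ell_k-\ell_l)(\xi^k)|\le B\|\xi^k-\xi^l\|^{3-|\alpha|}.$$

Then, there is $P\in C^\infty(R^3)$ that coincides with $\ell_k$ near $\xi^k$, for every $k$, and whose derivatives of orders zero to three are bounded by an absolute constant times $B$.

The cited theorem gives bounded derivatives up to order two and Lipschitz second derivatives, with a constant independent of the set. For a finite set, its partition-of-unity formula reduces to $\ell_k$ near $\xi^k$ and is smooth elsewhere. This yields the form stated here.

**Proof of Theorem 3.1.** *The points.* Let $t_0=e_0^TT^{-1}e_0=e_m^TT^{-1}e_m$. Since $T\succeq\mu I$ and $Tv=\mu v$, we have $1/(3\mu)\le t_0\le1/\mu$.

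In Lemma 3.1, the first block of $p_m$ is $sT^{-1}(\rho e_m-e_0)$. It lies in the span of $e_0,\ldots,e_{m-1}$, and so

$$e_m^TT^{-1}e_0=\rho t_0. \tag{22}$$

Set $S=\sqrt{\Delta/t_0}$, so that $\mu\Delta\le S^2\le3\mu\Delta$. Let $w_{-1}=w_0$, and let $e^{(k)}$ denote $e_0$ for even $k$ and $e_m$ for odd $k$. For $0\le k\le N$, define

$$x_k=\big(\rho^kS\,T^{-1}e^{(k)},\ (-1)^kw_{k-1}S\,(T')^{-1}h\big).$$

We shall construct $f$ so that

$$H(x_k)=\bar H,\qquad g(x_k)=\big(\rho^kSe^{(k)},\ (-1)^k(w_k+w_{k-1})Sh\big). \tag{23}$$

*The function.* For $x=(y,z)\in R^{m+1}\times R^m$, put

$$Ax=\left(\frac{(e_0-e_m)^Ty}{\sqrt{2t_0(1-\rho)}},\ \frac{(e_0+e_m)^Ty}{\sqrt{2t_0(1+\rho)}},\ \frac{h^Tz}{\sqrt E}\right).$$

By (22), $A\bar H^{-1}A^T=I$, and hence

$$\|Ax\|^2\le x^T\bar Hx. \tag{24}$$

With $\beta_k=w_kS\sqrt E$, the images of the points are

$$\xi^k=Ax_k=\Big((-\rho)^k\sqrt{\Delta(1-\rho)/2},\ \rho^k\sqrt{\Delta(1+\rho)/2},\ (-1)^k\beta_{k-1}\Big).$$

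Let $c_3=a/64$. By (19), the second coordinate gives

$$\|\xi^k-\xi^l\|\ge c_3|k-l|\sqrt\Delta/N, \tag{25}$$

and the first coordinate gives

$$\|\xi^k-\xi^l\|\ge c_3\sqrt{\Delta/N},\qquad k-l\text{ odd}. \tag{26}$$

Put $\delta=c_2\sqrt{45/a}$ and $\bar\beta=\delta\Delta/N$. We require $c_2$ to be so small that $\delta^2\le a/2048$. From (12), (13), and (17),

$$0<\beta_k\le\bar\beta\le\delta,\qquad|\beta_k-\beta_{k-1}|\le\delta\Delta/N^2. \tag{27}$$

Consider the affine functions

$$\ell_k(\xi)=(-1)^k\beta_k\xi_3-\beta_k^2/2.$$

Their values and gradients at $\xi^k$ are bounded by $\delta$. If $k-l$ is even and nonzero, then

$$(\ell_k-\ell_l)(\xi^k)=(\beta_k-\beta_l)\big[\beta_{k-1}-(\beta_k+\beta_l)/2\big].$$

By (25), (27), and $\sqrt\Delta\le N$, we obtain

$$|(\ell_k-\ell_l)(\xi^k)|\le\big(|k-l|\delta\Delta/N^2\big)^2\le\delta^2c_3^{-3}\|\xi^k-\xi^l\|^3,$$

$$\|\nabla(\ell_k-\ell_l)\|\le|k-l|\delta\Delta/N^2\le\delta c_3^{-2}\|\xi^k-\xi^l\|^2.$$

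If $k-l$ is odd, then (26), (27), and $\Delta\le N$ give

$$|(\ell_k-\ell_l)(\xi^k)|\le3\bar\beta^2\le3\delta^2c_3^{-3}\|\xi^k-\xi^l\|^3,$$

$$\|\nabla(\ell_k-\ell_l)\|\le2\bar\beta\le2\delta c_3^{-2}\|\xi^k-\xi^l\|^2.$$

Thus, Lemma 3.2 applies with $B=3\delta c_3^{-3}$. We now fix $c_2$, depending only on $W$, so small that $|P|$ and the operator norms of the first three derivatives of $P$ are at most $0.01$. Define

$$f(x)=\tfrac12x^T\bar Hx+P(Ax).$$

Since $P=\ell_k$ near $\xi^k$, the relations (23) hold. Inequality (24) gives (c), and also

$$|D^3f(x)[u,u,u]|\le0.01(u^T\bar Hu)^{3/2}\le2\|u\|_x^3.$$

We have $|f^*|\le0.01$ and

$$f(x_k)=\tfrac12\Delta\rho^{2k}+\tfrac12\beta_{k-1}^2+\ell_k(\xi^k),\qquad|f(x_k)-\tfrac12\Delta\rho^{2k}|\le2\bar\beta^2. \tag{28}$$

Since $\Delta\ge1$, $\rho^{2k}\ge1/4$, and $2\bar\beta^2<0.001$, it follows that $\Delta/10<f(x_k)-f^*\le\Delta$.

*The iteration.* At $x_k$, apply Lemma 3.1 with

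$$s=\rho^kS\in[S/2,S],\qquad G=(-1)^k(w_k+w_{k-1})S,\qquad\tau=\eta_k\|g_k\|.$$

Here $w_kS\le|G|\le2w_kS\le4\Gamma s$. For a forcing term as in (b), we have $\tau<\|g_k\|$ and

$$s\le|G|/w_k\le\tau\le W(S+2w_kS)/w_k\le6Ws.$$

Hence, $i_k=m$ and $r_m=(\rho^{k+1}Se^{(k+1)},0)$. By (23),

$$d_k=\bar H^{-1}(r_m-g_k)=x_{k+1}-x_k.$$

Put $Y_k=\Delta\rho^{2k}(1-\rho^2)$. By (19) and the choice of $\delta$, we have $Y_k\ge a\Delta/(64N)\ge32\bar\beta^2$. Relations (3) and (22) give

$$-g_k^Td_k=d_k^T\bar Hd_k=Y_k+(\beta_k+\beta_{k-1})^2\le Y_k+4\bar\beta^2.$$

By (28),

$$f(x_k)-f(x_{k+1})\ge Y_k/2-4\bar\beta^2\ge(Y_k+4\bar\beta^2)/3\ge-g_k^Td_k/3.$$

The unit stepsize is therefore accepted, whatever the value of $M_k$. This proves (b).

*Normalization.* By (c), the eigenvalues of $H(x)$ lie in $[\mu/2,15/2]$. Replace $f(x)$ by $f(\sqrt{2/\mu}\,x)$, and rescale the points accordingly. This preserves self-concordance, the function values, and the behavior of the algorithm for given forcing terms. The eigenvalues now lie in $[1,\kappa]$, and $\|g(x_k)\|\ge\sqrt{2/\mu}\,S\ge1$. This completes the proof of (a) and of the theorem. □

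We can now state the sharp bounds. Worst cases are taken over $\mathcal F(\kappa,\Delta)$.

**Corollary 3.1.** Let $\varepsilon\le1/10$ and $\Delta\ge1$.

(a) There are absolute constants $c,C>0$ such that, if $\eta_k\equiv\eta\in(0,1)$ and $\eta\sqrt{\kappa/\Delta}\ge C$, then some problem in $\mathcal F(\kappa,\Delta)$ requires

$$n_l\ge c\,\eta\sqrt{\kappa\Delta},\qquad n_{cg}\ge c\,\eta^{1/2}\kappa^{3/4}\Delta^{1/4}.$$

In (b) and (c), $\kappa\to\infty$ and all other parameters are fixed.

(b) For every rule with $0<\eta\le\eta_k\le\theta<1$, the worst-case values are

$$n_l=\Theta(\kappa^{1/2}),\qquad n_{cg}=\Theta(\kappa^{3/4}).$$

The lower bound on $n_l$ is attained in a dimension that depends only on $\eta$.

(c) For $\eta_k=\min\{\theta/\max[1,k]^\lambda,\|g_k\|\}$, with $0<\theta<1$ and $\lambda\ge1$, the worst-case values are

$$n_l=\Theta\big(\kappa^{1/(2+2\lambda)}\big),\qquad n_{cg}=\Theta\big(\kappa^{1/2+1/(4+4\lambda)}\big).$$

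The case $\lambda=1$ is the rule of Ref. 1.

**Proof.** The upper bounds follow from Theorem 2.1. The exceptional iterations contribute $O(\sqrt\kappa\log\kappa)$ CG steps. In (c), this uses $\|g_k\|\ge\sqrt{2\varepsilon}$ for $k<n_l$, together with the bound on $n_l$.

For the lower bounds, apply Theorem 3.1 with the following data:

- in (a), $W=1$ and $w_k=\Gamma=1/\eta$;
- in (b), $W=w_k=\Gamma=1/\eta$;
- in (c), $W=1$, $w_k=\max[1,k]^\lambda/\theta$, and $\Gamma=\lambda N^\lambda/\theta$.

In (c), the inequality $\|g_k\|\ge1$ ensures that $\eta_k=1/w_k$. In each case, take the largest $N$ allowed by (13) and $m=\lfloor c_1\sqrt{\kappa/N}\rfloor$. Then,

$$n_l>N,\qquad n_{cg}\ge Nm\ge\tfrac12c_1\sqrt{\kappa N}.$$

For the last assertion of (b), take $m=\lceil\Gamma^{2/3}/c_1\rceil$ instead. □

**Remark 3.1.** The lower bounds in (b) need $\eta_k\ge\eta$ only along the constructed sequence. They therefore apply to the rule $\eta_k=\min[1/2,\|g_k\|^{1/2}]$.

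They also apply to the two adaptive choices of Eisenstat and Walker (Ref. 4), with a fixed initial value and a fixed upper safeguard. Indeed, let $w_k$ be constant, and let $r$ be the final residual of iteration $k-1$. By (23),

$$\|g_k\|/\|g_{k-1}\|\ge1/2,\qquad(\|g_k\|-\|r\|)/\|g_{k-1}\|\ge1/4.$$

These inequalities bound both choices from below by constants independent of $\kappa$ and $\eta$. It suffices to take $\eta$ below these constants and argue by induction on $k$.

## 4. Conclusions

The results concern the worst case, in exact arithmetic, with the CG iteration started at zero. The constants in Section 3 have not been optimized, and no claim is made about typical test problems. The lower bounds hold for any class containing $\mathcal F(\kappa,\Delta)$, while the upper bounds use strong convexity and self-concordance. Within these limits, three conclusions can be drawn.

(i) The recommendation of Ref. 1 is correct even when only CG steps are counted. A fixed forcing term, however small, has worst-case cost of order $\kappa^{3/4}$, and the sequence $\theta/k$ has cost of order $\kappa^{5/8}$. A sufficiently accurate solution of the Newton equation lowers the cost to $\kappa^{1/2}$, up to logarithmic factors. Corollary 2.1 achieves this without an estimate of $\kappa$.

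(ii) The loss is caused by the stopping test. In the problems of Section 3, every unit step is accepted and the Hessian is everywhere within one percent of a constant matrix. For a fixed forcing term, the dimension can even be fixed. Truncation then saves at most a constant factor in each iteration, while it multiplies the number of iterations by a factor of order $\sqrt\kappa$.

(iii) The loss is limited. With any fixed forcing term below one, and with a monotone or nonmonotone search, the total number of Hessian-vector products grows at most like $\kappa^{3/4}$. This is still better than the order $\kappa$ of steepest descent.

## References

1. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Truncated Newton Method with Nonmonotone Line Search for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 60, pp. 401–419, 1989.
2. DEMBO, R. S., and STEIHAUG, T., *Truncated-Newton Algorithms for Large-Scale Unconstrained Optimization*, Mathematical Programming, Vol. 26, pp. 190–212, 1983.
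3. DEMBO, R. S., EISENSTAT, S. C., and STEIHAUG, T., *Inexact Newton Methods*, SIAM Journal on Numerical Analysis, Vol. 19, pp. 400–408, 1982.
4. EISENSTAT, S. C., and WALKER, H. F., *Choosing the Forcing Terms in an Inexact Newton Method*, SIAM Journal on Scientific Computing, Vol. 17, pp. 16–32, 1996.
5. NASH, S. G., and SOFER, A., *Assessing a Search Direction within a Truncated-Newton Method*, Operations Research Letters, Vol. 9, pp. 219–221, 1990.
6. NESTEROV, Y., *Lectures on Convex Optimization*, 2nd Edition, Springer, Cham, Switzerland, 2018.
7. ZHANG, Y., and XIAO, L., *Communication-Efficient Distributed Optimization of Self-Concordant Empirical Loss*, arXiv:1501.00263, 2015.
8. LI, J., ANDERSEN, M. S., and VANDENBERGHE, L., *Inexact Proximal Newton Methods for Self-Concordant Functions*, Mathematical Methods of Operations Research, Vol. 85, pp. 19–41, 2017.
9. ROYER, C. W., O'NEILL, M., and WRIGHT, S. J., *A Newton-CG Algorithm with Complexity Guarantees for Smooth Unconstrained Optimization*, Mathematical Programming, Vol. 180, pp. 451–488, 2020.
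10. FORSYTHE, G. E., *On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method*, Numerische Mathematik, Vol. 11, pp. 57–76, 1968.
11. COLBROOK, M. J., STEPANIANTS, G., and TOWNSEND, A., *A Complete Resolution of Forsythe's Conjecture: Consequences for Restarted Krylov Methods and Discrete Dynamics*, arXiv:2609.04659, 2026.
12. CARTIS, C., GOULD, N. I. M., and TOINT, P. L., *On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems*, SIAM Journal on Optimization, Vol. 20, pp. 2833–2852, 2010.
13. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
14. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
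15. CULLUM, J., and GREENBAUM, A., *Relations between Galerkin and Norm-Minimizing Iterative Methods for Solving Linear Systems*, SIAM Journal on Matrix Analysis and Applications, Vol. 17, pp. 223–247, 1996.
16. STEIN, E. M., *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, New Jersey, 1970.
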